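# Optimal Restart Schedules for Ensembles: Approximation Schemes and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

When one Las Vegas algorithm must solve many problem instances, a single restart schedule has to serve many run length distributions. Streeter, Golovin, and Smith gave a polynomial time 4-approximation and a quasi-polynomial time approximation scheme for finding the best such schedule, and left open whether the problem is NP-hard. For $n$ instances and time limit $B$, we compute a $(1+\epsilon)$-approximation in time $2^{\tilde O(1/\epsilon^2)}\,n\,(\log B)^{O(1)}$, and we prove that the problem is strongly NP-hard. We also give a second scheme with running time $n\exp(\epsilon^{-1/2}(\log B)^{O(1)})$, and show that the exponent $1/2$ is optimal under the exponential time hypothesis.

## Introduction

A randomized solver that has run for a long time without success is often best stopped and started afresh. For a single known run length distribution, the best policy repeats one fixed cutoff and is easy to compute (Luby, Sinclair, & Zuckerman 1993). For an ensemble of instances this is no longer so, because each failed run changes the mix of instances that remain unsolved.

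This paper studies the offline problem of Streeter, Golovin, & Smith (2007). A Las Vegas algorithm has a random positive integer running time $T_i$ on the $i^{th}$ of $n$ instances. The input is a time limit $B$ and the table $p_i(t)=\mathbb P[T_i\le t]$ for $t\le B$. A *restart schedule* $S=\langle t_1,t_2,\ldots\rangle$ performs independent runs with cutoffs $t_1,t_2,\ldots$ until one succeeds. If this takes time $T_{S,i}$ on instance $i$, the cost of $S$ is
$$c(S)=\sum_{i=1}^n\mathbb E[\min\{B,T_{S,i}\}].$$

We prove three results about minimizing $c(S)$.

1. There is an efficient polynomial time approximation scheme (Theorem 2). It lowers the best polynomial time ratio from $4$ to $1+\epsilon$. For fixed $\epsilon$, it lowers the dependence on $B$ from quasi-polynomial to polylogarithmic.
2. There is a quasi-polynomial scheme whose exponent grows like $\epsilon^{-1/2}$, compared with $\epsilon^{-1}$ for the earlier one (Theorem 3).
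3. The problem is strongly NP-hard and has no fully polynomial scheme unless P = NP. Under the exponential time hypothesis (ETH), the power $\epsilon^{-1/2}$ cannot be lowered (Theorem 4).

### Motivations

In the experiments of Streeter *et al.* (2007), the two best schedules differed in cost by less than 10%. A factor 4 guarantee cannot resolve differences of this size, so it is natural to ask what higher accuracy costs.

The square root in our answer comes from the form of the objective. The probability that an instance is still unsolved is $e^{-H}$, where $H$ is linear in the number of runs of each length. Changing these numbers by a relative amount $1/k$ has a linear effect of order $1/k$ and a nonlinear effect of order $1/k^2$. The linear effect can be optimized by a shortest path computation, whereas the nonlinear effect can encode Max-Cut. Accordingly, both our upper and lower bounds are governed by $k\approx\epsilon^{-1/2}$.

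## Related Work

Gomes, Selman, & Kautz (1998) showed the value of restarts in combinatorial search. Ruan, Horvitz, & Kautz (2002) gave a dynamic program for ensembles that is exponential in the number of distributions, and Wu & van Beek (2007) tuned universal schedules to an ensemble empirically. To our knowledge, the strongest earlier guarantees for the offline problem are the following.

**Theorem 1** (Streeter *et al.*, 2007).

1. *A 4-approximation can be computed in polynomial time.*
2. *For any $\alpha>1$, an $\alpha^2$-approximation can be computed in time $O(n(\log_\alpha B)B^{\log_\alpha\log_\alpha B})$.*

For $\alpha^2=1+\epsilon$, the second bound is $n\exp(O(\epsilon^{-1}\log B\,\log(\epsilon^{-1}\log B)))$. Their shortest path formulation also yields an *exact algorithm*. A state records the multiset of completed run lengths and the age of the current run. There are $\exp(O(\sqrt B))$ states (Hardy & Ramanujan 1918), so the running time is $n\exp(O(\sqrt B))$.

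Streeter & Golovin (2008) and Streeter & Smith (2008) extended the factor 4 to schedules over many solvers. In that setting it is optimal unless P = NP, by the hardness of min-sum set cover (Feige, Lovász, & Tetali 2004). That reduction needs an unbounded number of solvers and does not apply here. Lorenz (2019) proved hardness results for a single distribution given in succinct form. Our hardness result holds for explicit tables.

Several of our tools come from earlier work. The division of time into independent windows is due to Sitters (2014), who used it for minimum latency problems. Enumerating large items while relaxing small ones is standard in scheduling, as is the adjacent exchange argument (Smith 1956). Rounding over dyadic rectangles follows Beck & Fiala (1981) and Beck (1981). Linearizing around a coarse guess of the optimum is in the spirit of Arora, Karger, & Karpinski (1999), and the resulting update is one step of the method of Frank & Wolfe (1956).

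## Preliminaries

Let $f_i^S(s)=\mathbb P[T_{S,i}>s]$ and $R_S(s)=\sum_i f_i^S(s)$. Then
$$c(S)=\sum_{s=0}^{B-1}R_S(s)=\int_0^B R_S(s)\,ds .$$
We write $S^*$ for an optimal schedule, attach a star to its associated quantities, and let $\mathrm{OPT}=c(S^*)\ge n$. Since $R^*$ is non-increasing, $PR^*(P)\le2\int_{P/2}^PR^*$. Summing over the powers of two $P$ in $[1,B)$ gives
$$\sum_P P\,R^*(P)\le 2\,\mathrm{OPT}.\tag{1}$$

Throughout, $\epsilon\le\frac12$, and it suffices to achieve ratio $1+O(\epsilon)$. Running times count table look-ups and arithmetic operations, including $\exp$ and $\ln$. Polynomially many bits of precision suffice.

### Hazards

In designing algorithms we may assume $\epsilon\ge1/B$, since otherwise the exact algorithm takes time $n\exp(O(\epsilon^{-1/2}))$. We then replace $1-p_i(t)$ by $\max\{1-p_i(t),B^{-4}\}$. This changes each $f_i^S(s)$ by at most $B^{-4}$, and hence each cost by at most $\epsilon\,\mathrm{OPT}$. Now
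$$h_i(t)=-\ln(1-p_i(t))\ \le\ \Lambda:=4\ln B .$$
Let $\lambda_i(u)=h_i(u)-h_i(u-1)\ge0$. The *age* of a run is the time it has been running. If $N_S(s,u)$ runs of $S$ have reached age $u$ by time $s$, then
$$f_i^S(s)=e^{-H_i^S(s)},\qquad H_i^S(s)=\sum_{u\ge1}\lambda_i(u)N_S(s,u).\tag{2}$$

### Real run lengths

Our first algorithm allows idle time and real run lengths, with $h_i(t)=h_i(\min\{\lfloor t\rfloor,B\})$. Rounding the lengths down and deleting the idle time gives an ordinary schedule whose cost is no larger. Consecutive runs of equal length are output as a length and a multiplicity.

## Offline Algorithms

### An efficient polynomial time approximation scheme

Fix $\delta\le\frac1{10}$ with $1/\delta$ an integer. Given an *offset* $r\in\{0,\ldots,1/\delta-1\}$, cut $[1,B]$ at the interior points $2^j$ with $j\equiv r\pmod{1/\delta}$. Each resulting *window* $[a,b]$ has $b/a\le2^{1/\delta}$. For a window, a function $R$, and $\gamma\ge1$, define
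$$J_\gamma(R)=\int_a^bR(\gamma s)\,ds+\beta R(\gamma b),$$
where $\beta=b$ if $b<B$ and $\beta=0$ if $b=B$. The first lemma lets us treat the windows separately. All lemmas are proved in Appendix A.

**Lemma 1.** *For some offset, the values $J_1(R^*)$ sum over the windows to at most $(1+2\delta)\mathrm{OPT}-n$. For any offset, suppose each window $w=[a,b]$ is given a schedule $S_w$. Running each $S_w$ for time $\gamma b$, in the order of the windows, costs at most $\gamma\,(n+\sum_wJ_\gamma(R_{S_w}))$.*

Fix a window and let $\nu=\delta^2/4$. Take *grid points* $g_j=\delta a(1+\nu)^j$, from $j=0$ up to the first point that is at least $2b$. They define $O(\delta^{-3})$ *cells* $(g_{j-1},g_j]$.

A *skeleton* is a set of at most $C\delta^{-2}$ non-overlapping intervals with endpoints on the grid, where $C$ is a large absolute constant. Each interval stands for one run. Cells outside the skeleton are *fluid*.

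A *plan* consists of a skeleton and, for each fluid cell $j$, fractional numbers of runs $x_{j,t}\ge0$. The length $t$ ranges over the powers of $1+\delta$ in $[1,2\delta g_j]$, and we require
$$\sum_t t\,x_{j,t}\le g_j-g_{j-1}.$$
At a grid point $g$, the plan is credited with the hazard
$$\tilde H_i(g)=\sum_{\substack{[y,y']\text{ in skeleton}\\ y<g}}h_i(\min\{g,y'\}-y)+\sum_{j:\,g_j\le g}\sum_t x_{j,t}h_i(t).$$
Let $\tilde R(s)=\sum_ie^{-\tilde H_i(g)}$, where $g$ is the last grid point not exceeding $s$. The next two lemmas convert schedules to plans and back, each with a small slowdown.

**Lemma 2.** *Let $\alpha=(1+\nu)^2(1+2\delta)^2$. Some plan satisfies $\tilde R(\alpha s)\le R^*(s)$ for all $s\in[a,b]$.*

**Lemma 3.** *For some $\alpha'=1+O(\delta\log^4\frac1\delta)$, any plan can be converted in time $(\delta^{-1}\log B)^{O(1)}$ to a schedule $S$ with $R_S(\alpha's)\le\tilde R(s)$ for all $s\ge g_0$.*

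**Window algorithm for constructing restart schedules:**

1. For each offset, window, and skeleton, minimize $J_\alpha(\tilde R)$ over $x$ to within $\delta n/B$. Keep the best plan for each window.
2. Choose the offset whose plans have the smallest total value.
3. Round these plans by Lemma 3, and concatenate the results as in Lemma 1 with $\gamma=\alpha\alpha'$.

In each window, the rounded schedule satisfies
$$J_\gamma(R_S)\le J_\alpha(\tilde R)\le J_1(R^*)+\delta n/B.$$
By Lemma 1, the output therefore costs at most $\gamma(1+3\delta)\mathrm{OPT}$.

For a fixed skeleton, $J_\alpha(\tilde R)$ is a non-negative combination of exponentials of affine functions of $x$, so it is convex. Its values lie in $[0,2nB]$, and its domain is a product of simplices of total dimension $O(\delta^{-4}\log B)$. The ellipsoid method (Grötschel, Lovász, & Schrijver 1988) reaches the required accuracy in time $n(\delta^{-1}\log B)^{O(1)}$. There are $\exp(O(\delta^{-2}\log\frac1\delta))$ skeletons per window. Taking $\delta=\Theta(\epsilon/\log^4\frac1\epsilon)$ proves the following theorem.

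**Theorem 2.** *A restart schedule of cost at most $(1+\epsilon)\mathrm{OPT}$ can be computed deterministically in time*
$$\exp\!\big(O(\epsilon^{-2}\log^9\tfrac1\epsilon)\big)\cdot n\,(\log B)^{O(1)}.$$

### A second-order approximation scheme

We return to integer run lengths and identify a schedule with its first $3B$ time steps. The linearization of the cost at a schedule $S_0$ is
$$\ell_{S_0}(S)=\sum_i\sum_{s=0}^{B-1}f_i^{S_0}(s)\big(1+H_i^{S_0}(s)-H_i^S(s)\big).$$
By convexity, $\ell_{S_0}(S)\le c(S)$.

A *probe* is a pair $(s,u)$ with $s,u\le3B$, and its *value* on $S$ is $N_S(s,u)$. We will show that a few probes make the linearization accurate. The proof uses the following consequence of optimality, which limits how useful one more short run could be.

**Lemma 4.** *Suppose a run of $S^*$ ends at time $z$. For positive integers $t$ and $U$ with $t\le U/2$ and $z+U\le B$,*
$$\sum_i f_i^*(z+U)\,\frac{p_i(t)}t\le\frac{2R^*(z)}U .$$

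**Lemma 5.** *Let $k$ be a power of two with $2\le k\le B$. There are $m=O(k\Lambda^5)$ probes such that any two schedules $S_0,S_1$ that agree with $S^*$ on them satisfy*
$$c(S_1)-\ell_{S_0}(S_1)=O(\Lambda^3/k^2+1/B)\cdot\mathrm{OPT}.$$

Let $k$ be the least power of two that is at least $\Lambda^{3/2}\epsilon^{-1/2}$. If $k>B$, we use the exact algorithm, which then takes time $n\exp(O(k))$. Otherwise we proceed as follows.

**Linearization algorithm for constructing restart schedules:**

1. For each list of $m$ probes and each assignment of values to them:
   (a) Find any schedule $S_0$ with these values. If there is none, skip the assignment.
   (b) Among the schedules with these values, find one, $S_1$, that minimizes $\ell_{S_0}$.
2. Return the cheapest $S_1$ found.

Both (a) and (b) are path problems in a layered graph. A vertex records the time, the age of the current run, and the count so far for each probe. An edge either continues the run or restarts. By (2), $\ell_{S_0}$ is a constant plus a sum of edge weights: executing age $u$ at step $s'$ has weight
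$$-\sum_i\lambda_i(u)\sum_{s'\le s<B}f_i^{S_0}(s).$$
The size of the graph and the number of iterations are both $B^{O(m)}=\exp(O(k\Lambda^6))$.

One iteration uses the probes of Lemma 5 with their values on $S^*$. In that iteration $\ell_{S_0}(S_1)\le\ell_{S_0}(S^*)\le\mathrm{OPT}$, so $c(S_1)\le(1+O(\epsilon))\mathrm{OPT}$. We have shown the following.

**Theorem 3.** *A restart schedule of cost at most $(1+\epsilon)\mathrm{OPT}$ can be computed deterministically in time $n\exp(O(\epsilon^{-1/2}\log^8B))$.*

## Lower Bounds

For a graph $G$, let $\mathrm{uncut}(G)$ be the minimum, over bipartitions of the vertices, of the number of edges with both ends on the same side. We use the following standard consequence of the quasi-linear PCP theorem (Dinur 2007) and the linear-size reductions of Papadimitriou & Yannakakis (1991).

**Gap Max-Cut.** *There are constants $\Delta$ and $\gamma_0>0$ and a polynomial time map with the following properties. It takes a 3-CNF formula with $M$ clauses to an integer $\tau$ and a graph $G$ with $v\le M(\log M)^{O(1)}$ vertices and maximum degree at most $\Delta$. If the formula is satisfiable then $\mathrm{uncut}(G)\le\tau$. Otherwise $\mathrm{uncut}(G)\ge\tau+\gamma_0v$.*

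ETH implies that such formulae cannot be decided in time $2^{o(M)}$ (Impagliazzo, Paturi, & Zane 2001).

Our reduction forces an optimal schedule to perform short runs in decreasing order of length, followed by one long run. Each vertex is assigned an age, and the ideal number of runs reaching that age is a half-integer. Rounding it up or down chooses a side of the cut. Each edge contributes an instance that penalizes rounding both its ends in the same direction.

**Lemma 6.** *For each $\Delta$ there is a constant $C_1$ such that the following holds for every sufficiently large fixed integer $K$. Let $G$ have maximum degree at most $\Delta$ and a sufficiently large number $v$ of vertices. In polynomial time we can construct $n=\Theta(Kv)$ instances, an integer $D=\Theta(Kv^2)$, and numbers $F_0$ and $\kappa\in[K,2K]$ such that, for every $B\ge3D$,*
$$\Big|\mathrm{OPT}-F_0-\frac{\kappa}{20\Delta}\,\mathrm{uncut}(G)\Big|\le C_1v .$$
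*Each run length distribution is supported on at most three points of $[1,D]$, and its probabilities are multiples of $v^{-2}$.*

Fix $K$ so large that $K\gamma_0/(20\Delta)\ge2C_1+1$. The satisfiable and unsatisfiable cases are then separated by a known interval of costs of length $v$, while $\mathrm{OPT}\le nD=O(v^3)$. The cost of a given schedule can be evaluated in time polynomial in $nB$. Hence a $(1+\epsilon)$-approximation decides the formula for some $\epsilon=\Theta(v^{-2})$. Taking $B=3D$ gives the following theorem.

**Theorem 4.** *Computing an optimal restart schedule is strongly NP-hard, even if every run length takes at most three values. There is no fully polynomial time approximation scheme unless P = NP. Moreover, there is a constant $C_2$ such that, under ETH, no $(1+\epsilon)$-approximation scheme has either of the running times*
$$\exp\!\big(\epsilon^{-1/2}/\log^{C_2}\tfrac1\epsilon\big)(nB)^{O(1)}
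\qquad\text{or}\qquad
\exp\!\big(\epsilon^{-\zeta}(\log B)^{O(1)}\big)n^{O(1)},$$
*where $\zeta<\frac12$ is any constant.*

Lemma 6 permits any $B\ge3D$. Taking $B=\Theta(v^{2/e_0})$ and comparing with Theorem 3 determines the complexity throughout the inverse-polynomial range of accuracies.

**Corollary 1.** *Fix $e_0\in(0,1]$. A $(1+B^{-e_0})$-approximation can be computed in time $n\exp(B^{e_0/2+o(1)})$. Under ETH, it cannot be computed in time $n^{O(1)}\exp(B^{\zeta})$ for any constant $\zeta<e_0/2$. In particular, the exponent $\frac12$ in the exact algorithm is optimal.*

## Conclusions

The offline restart problem has an efficient polynomial time approximation scheme and, unless P = NP, no fully polynomial one. Under ETH, the best power of $1/\epsilon$ in the exponent of a quasi-polynomial scheme is exactly $\frac12$. For running times of the form $2^{\tilde O(\epsilon^{-\zeta})}(nB)^{O(1)}$, our results place the best $\zeta$ between $\frac12$ and $2$, and its value remains open. The algorithms are theoretical, and we have not evaluated them experimentally.

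## Appendix A: Proofs

### Proof of Lemma 1

The integrals in $J_1(R^*)$ add up to $\mathrm{OPT}-n$. Each power of two is a cut point for at most one offset. By (1), some offset therefore has $\sum_w\beta R^*(b)\le2\delta\,\mathrm{OPT}$.

For the second claim, consider the block that runs $S_w$, where $w=[a,b]$. At time $s$ within the block, the expected number of unsolved instances is at most $R_{S_w}(s)$. So the part of the block after time $\gamma a$ costs at most $\gamma\int_a^bR_{S_w}(\gamma s)\,ds$.

The first $\gamma a$ time units cost at most $\gamma aR_{S_{w'}}(\gamma a)$, where $w'$ is the preceding window. This is $\gamma$ times the second term of $J_\gamma(R_{S_{w'}})$. In the first window $a=1$, and these time units cost at most $\gamma n$. The last block ends no earlier than time $B$, so all costs have been counted. □

### Proof of Lemma 2

Truncate $S^*$ at time $b$ and let $\psi(s)=\delta a+(1+\delta)s$. A run occupying $[y,y+t]$ has *image* $[\psi(y),\psi(y+t)]$, of length $(1+\delta)t$. Call the run *long* if $t>\delta\psi(y)$, and *short* otherwise.

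Across a long run, $\psi$ grows by a factor of at least $1+\delta$. Since $\psi$ stays within $[\delta a,2b]$, there are $O(\delta^{-2})$ long runs. Shrink the image of each one inward to grid points. Because $\psi(y+t)\le2t/\delta$, this removes at most $2\nu\psi(y+t)\le\delta t$, leaving length at least $t$. These intervals form the skeleton.

The image of a short run is covered by fluid cells. Round its length $t$ up to a power $t'$ of $1+\delta$, and add to each $x_{j,t'}$ the fraction of the image that lies in cell $j$. Any cell that is used has $t'\le2\delta\psi(y)\le2\delta g_j$. Since $t'\le(1+\delta)t$, the capacity consumed in a cell is at most its overlap with the image. Thus we have a plan.

Now let $s\in[a,b]$, so that $\psi(s)\le(1+2\delta)s$, and consider a run that starts at $y<s$.

- If it is short, its image ends by $(1+2\delta)\psi(s)$, and its cells end by $(1+\nu)(1+2\delta)\psi(s)$.
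- If it is long, its skeleton interval reaches age $\min\{t,s-y\}$ by time $(1+\nu)\psi(y)+s-y\le(1+\nu)\psi(s)$.

The last grid point $g\le\alpha s$ is at least $(1+\nu)(1+2\delta)^2s$, which is no earlier than either of these times. Hence $\tilde H_i(g)\ge H_i^*(s)$ for every $i$. □

### Proof of Lemma 3

We use the theorem of Beck & Fiala (1981) in the following form. Suppose we have finitely many real numbers and a family of sets of them, with each number in at most $d$ sets. Then in polynomial time each number can be rounded up or down to an integer so that the sum over each set changes by at most $d$.

For a multiset of runs, possibly fractional, let its *tail* at $u$ be the number of runs of length at least $u$. The total length of the runs is the integral of the tail. By (2), increasing the tail cannot decrease any hazard.

For each $P=2^j$ with $j\in\mathbb Z$, group the fluid cells whose right endpoints lie in $(P,2P]$. A group has $O(\delta^{-2})$ cells and uses lengths at most $4\delta P$. We round two ranges of lengths separately.

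*Lengths at most $\delta^3P$.* In each cell, replace the tail of these runs by its ceiling, which is the tail of an integer multiset. This adds time at most $\delta^3P$ per cell, and $O(\delta P)$ over the group.

*Larger lengths.* These $x_{j,t}$ form a matrix with $O(\delta^{-2})$ rows and columns, ordered by time and by length. Each entry lies in $O(\log^2\frac1\delta)$ dyadic rectangles, and each rectangle is a disjoint union of $O(\log^2\frac1\delta)$ dyadic ones. The Beck–Fiala theorem therefore rounds the matrix so that every rectangle sum changes by at most an integer $\omega=O(\log^4\frac1\delta)$.

Add $\omega$ runs of length $4\delta P$ to the first cell of the group. For every initial segment of the group and every $u\le4\delta P$, the tail of the larger runs has now increased by an amount in $[0,2\omega]$. The added time is at most $8\omega\delta P$.

Let $S$ execute the skeleton runs and the rounded cells in their original order. For a grid point $g$, the rounded version of the work credited at $g$ is complete by time
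$$g+\sum_{P<g}O(\omega\delta P)\le\alpha'g .$$
Its hazard on instance $i$ is at least $\tilde H_i(g)$. The claim for other $s$ follows because $R_S$ is non-increasing. □

### Proof of Lemma 4

Insert a run of length $t$ into $S^*$ at time $z$. The new run costs at most $tR^*(z)$. For $s\ge z$, the failure probability at time $s+t$ becomes $(1-p_i(t))f_i^*(s)$. Optimality of $S^*$ gives
$$\sum_ip_i(t)\sum_{s=z}^{B-1-t}f_i^*(s)\le tR^*(z).$$
The inner sum includes the $U-t\ge U/2$ terms with $s<z+U-t$, and each of these is at least $f_i^*(z+U)$. □

### Proof of Lemma 5

Step $s$ is the time unit $(s-1,s]$.

**Stages.** For each power of two $P\in[1,B)$, let $z=z_P$ be the smaller of $2P$ and the first time at or after $P$ at which a run of $S^*$ ends. For each power of two $U\ge k$ with $z+U<\min\{2P,B\}$, call $(z+U,z+2U]$ a *stage* of $P$. If a stage exists, then a run of $S^*$ ends at $z$, and $U<P$. Every $s\in(P,2P]$ with $s<B$ either satisfies $s\le z+k$ or lies in a stage of $P$.

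Divide each stage into $k$ *leaves* of length $U/k$. *Mark* the steps $P$ and $z+1,\ldots,z+k$, and all endpoints of leaves.

**The probes.** Call a run of $S^*$ *pinned* if it contains a marked step. If it occupies $(y,y']$, probe $(y,1)$, $(y+1,1)$, $(y',1)$, and $(y'+1,1)$, omitting the last if $y'=3B$. Any schedule $S$ that agrees with $S^*$ on these probes has a run in exactly the same position. Its other runs, which we call *free*, contain no marked step.

Let $I=(y,y']$, where $y'$ is marked and $y$ is marked or zero. A free run is either inside $I$ or disjoint from it. Let $N_I^S(u)$ count the free runs in $I$ of length at least $u$, and put
$$G_i^S(I)=\sum_u\lambda_i(u)N^S_I(u).$$
Since the pinned runs are fixed, the probes $(y,u)$ and $(y',u)$ determine $N_I^S(u)$.

Given $\eta\in(0,1]$, divide the ages into $O(\Lambda/\eta)$ ranges on each of which $N_I^*$ is zero or varies by a factor of at most $1+\eta$. Use probes to fix $N_I^S$ at both ends of each range. Since $N_I^S$ is non-increasing, $|N_I^S(u)-N_I^*(u)|\le\eta N_I^*(u)$ for every $u$. Therefore
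$$|G_i^S(I)-G_i^*(I)|\le\eta\,G_i^*(I)\quad\text{for every }i.\tag{3}$$

We apply this construction to two kinds of intervals:

- the prefixes $(0,P]$ and $(0,z+U]$, with $\eta=1/(k\Lambda)$;
- the dyadic subintervals $I$ of each stage, of lengths $d=U/k,2U/k,\ldots,U/2$, with $\eta_I=U/(kd\Lambda)$.

In every case $\eta\le1/\Lambda$. There are $O(\Lambda^2)$ stages, $O(\Lambda)$ lengths per stage, and $O(k\Lambda^2)$ probes per length. Including the prefixes and pinned runs, the total is $O(k\Lambda^5)$.

**The error at one time.** Write $H^0_i$ and $H^1_i$ for the hazards under $S_0$ and $S_1$, and let $X=|H_i^0(s)-H_i^1(s)|$. The contribution of $(i,s)$ to $c(S_1)-\ell_{S_0}(S_1)$ is the error of a tangent to $e^{-H}$, which is at most
$$e^{-\min\{H_i^0(s),H_i^1(s)\}}\min\{X,X^2\}.\tag{4}$$
It is zero for $s\le1$.

For $s\in(P,2P]$, let $\sigma=P$ if $s\le z+k$. Otherwise let $\sigma$ be the left endpoint of the leaf $Q$ containing $s$ in its stage of $P$. In the second case, $(0,\sigma]$ is the disjoint union of $(0,z+U]$ and a set $\mathcal D(s)$ of at most $\log_2k\le\Lambda$ dyadic intervals of distinct lengths. These are given by the binary expansion of $\sigma-z-U$. An interval of length $d$ can belong to $\mathcal D(s)$ only for the $d$ steps $s$ immediately after it.

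In both cases, (3) gives
$$H_i^0(s),\,H_i^1(s)\ \ge\ (1-1/\Lambda)H_i^*(\sigma).$$
Call $(i,s)$ *light* if $H_i^*(\sigma)\le\Lambda$. For any other pair, (4) is at most $e^{1-\Lambda}\Lambda B$, because $X\le\Lambda B$. Such pairs contribute $O(n/B)$ in total. For a light pair, the exponential factor in (4) is at most $e\,f_i^*(\sigma)$.

**Light pairs with $s\le z+k$.** All steps of $(P,s]$ lie in pinned runs, so $X\le2/k$ by (3). For a given $P$, these pairs contribute $O(PR^*(P)/k^2)$.

**Light pairs in a stage.** Fix the stage and $i$, and abbreviate $G=G_i^*$. Let
$$Y(s)=\sum_{I\in\mathcal D(s)}\eta_IG(I).$$
Under either schedule, the free runs in $Q$ contribute between $0$ and $2G(Q)$ to the hazard at time $s$. Hence $X\le2/k+2Y(s)+2G(Q)$, and (4) is
$$O\big(f_i^*(z+U)\big)\cdot\Big(k^{-2}+Y(s)^2+G(Q)\min\{1,G(Q)\}\Big).\tag{5}$$

Let $\rho_i=\max_{t\le U/k}h_i(t)/t$. Free runs in the stage have length at most $U/k$, so $G(I)\le\rho_i|I|$ for each dyadic interval $I$. It follows that
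$$Y(s)\le\rho_iU/k,\qquad G(Q)\le\rho_iU/k .$$

The intervals of one length that occur in $\mathcal D(s)$ for some light $s$ are disjoint, and their $G$-values total at most $\Lambda$. The same bound holds for the leaves containing a light $s$, apart from the last such leaf. Summing over the light $s$ in the stage gives
$$\sum_sY(s)\le\frac{U\log_2k}{k},\qquad\sum_s\min\{1,G(Q)\}\le\frac{U(\Lambda+1)}k .$$
So the sum of (5) over these $s$ is
$$O(k^{-2})\,f_i^*(z+U)\,(U+\Lambda U^2\rho_i).\tag{6}$$

Since $h/(1-e^{-h})\le1+h$, we have $h_i(t)\le(1+\Lambda)p_i(t)$. Rounding $t$ up to a power of two gives
$$\rho_i\le2(1+\Lambda)\sum_{t=1,2,4,\ldots,U/k}\frac{p_i(t)}t .$$
Lemma 4 now yields $\sum_if_i^*(z+U)\rho_i=O(\Lambda^2R^*(P)/U)$. Thus (6), summed over $i$, is $O(\Lambda^3k^{-2}UR^*(P))$.

The values of $U$ for a given $P$ add up to less than $P$. Summing over $P$ and applying (1) completes the proof. □

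### Proof of Lemma 6

Let $G$ have vertices $1,\ldots,v$ and edge set $E$, with $v\ge K$. In this proof, the constants hidden by $O$, $\Omega$, and $\Theta$ depend only on $\Delta$, and not on $K$. Set
$$q=1-\tfrac1v,\quad\xi=-\ln q,\quad n'=2v+|E|,\quad L=3n',\quad W=Kv,\quad\kappa=\xi W,\quad\theta=\tfrac1{10\Delta}.$$
Since $\xi\in[1/v,2/v]$, we have $\kappa\in[K,2K]$.

**The instances.** For $0\le u\le v$, *gate $u$* is located at age $L+u$. Each instance has at most two gates and a *deadline* greater than $L+v$. A run succeeds with probability $1/v$ at each gate of the instance that it reaches, and with certainty at the deadline. We create:

- $v$ identical *base* instances, with gate $0$;
- one instance for each vertex $u$, with gate $u$;
- one instance for each edge $\{u,w\}$, with gates $u$ and $w$;
- $W$ *anchors*, with no gates.

The deadlines of the $n'$ non-anchors are chosen below. The largest of them is $D$, and this is also the anchors' deadline. Let $\mu_i=\mathbb E[T_i]$.

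**Normal schedules.** Call a schedule *normal* if it consists of *short* runs with lengths in $[L,L+v]$, in non-increasing order, followed by a run of length $D$. It is described by integers $N_0\ge\cdots\ge N_v\ge0$, where $N_u$ short runs reach gate $u$. For a vector $N$, let $N(i)$ be the sum of $N_u$ over the gates $u$ of instance $i$. With no time limit, the cost of a normal schedule is
$$F(N)=W\Big(D+LN_0+\sum_{u\ge1}N_u\Big)+\Phi(N)+\sum_{i\text{ non-anchor}}\mu_iq^{N(i)},\tag{7}$$
where $\Phi(N)$ is the expected time that the non-anchors spend in short runs. The function $\Phi$ depends neither on $K$ nor on the deadlines.

We need a smooth formula for $\Phi$. Fix a non-anchor and an age $t\le L+v$, and let $j=\max\{0,t-L\}$. The expected number of steps of age $t$ executed in short runs is a fixed factor $1$, $q$, or $q^2$ (for the gates before age $t$) times
$$\sum_{r=0}^{N_j-1}\ \prod_{\text{gates }u}q^{\min\{N_u,r\}}.$$
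For gates $u<w$, put $y_1=N_{\max\{j,u\}}$ and $y_2=N_{\max\{j,w\}}$. For a single gate $u$, use the same $y_1$ and put $y_2=0$. Splitting the sum at $y_2$ and $y_1$ shows that it equals
$$\frac{1-q^{2y_2}}{1-q^2}+\frac{q^{2y_2}-q^{y_1+y_2}}{1-q}+(N_j-y_1)q^{y_1+y_2}.\tag{8}$$
This extends $\Phi$, and hence $F$, to real vectors.

When all coordinates lie in $[0,O(v)]$, the first derivatives of (8) are $O(1)$ and its second derivatives are $O(1/v)$. Each term involves at most three coordinates. The coordinate $N_0$ occurs in $O(v^2)$ terms. By the degree bound, each other coordinate occurs in $O(v)$ terms.

Define the *center* $N^\circ$ by $N_0^\circ=v$ and $N_u^\circ=v-u+\frac12$ for $u\ge1$. Let $\phi_u$ be the partial derivative of $\Phi$ in $N_u$ at $N^\circ$. The counts above give $\phi_0=O(v^2)$ and $\phi_u=O(v)$ for $u\ge1$. For $d=N-N^\circ$, write
$$V(d)=vd_0^2+\sum_{u\ge1}d_u^2 .$$
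If the coordinates of $N$ lie in $[0,O(v)]$, Taylor's theorem gives
$$\Phi(N)=\Phi(N^\circ)+\sum_{u\ge0}\phi_ud_u+O(V(d)).\tag{9}$$

**The deadlines.** We choose the deadlines to make $N^\circ$ nearly a stationary point of $F$. Define $A_i$ by
$$\xi A_i=\begin{cases}(WL+\phi_0)/v&\text{for a base instance,}\\ W+\phi_u-\theta W\deg(u)&\text{for vertex }u,\\ \theta W&\text{for an edge.}\end{cases}$$
For large $K$, all these values are $\Theta(W)$, and the vertex values lie in $[0.8W,1.2W]$. Since $N^\circ(i)\le2v$, the target $A_iq^{-N^\circ(i)}$ is $\Theta(Kv^2)$.

The mean $\mu_i$ lies between a quarter of the deadline and the deadline. It grows by at most $1$ when the deadline grows by $1$. So in polynomial time we can find integer deadlines, all $\Theta(Kv^2)$, such that
$$\mu_iq^{N^\circ(i)}=A_i+O(1).\tag{10}$$

**Every optimal schedule is normal.** For large $K$ we have $n\le2W$, so the schedule $\langle D\rangle$ costs at most $2WD$. A schedule with no run reaching age $D$ by time $B$ costs at least $WB\ge3WD$. Hence $S^*$ has such a run, and it solves every instance by time $B$. It follows that $S^*$ is also optimal when the time limit is removed. We remove the limit from now on, and end $S^*$ when it first reaches age $D$.

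Let $D'$ be the smallest deadline. Suppose an earlier run stops at an age in $[D',D)$. The anchors then incur a further cost of at least $WD$. Continuing that run would cost at most $(W+n')(D-D')$. This is smaller for large $K$, because $D/D'=O(1)$ and $W/n'=\Omega(K)$.

A run with length in $(L+v,D')$ can be shortened to $L+v$, and a run shorter than $L$ can be deleted. Either change lowers the cost. So all runs before the last are short.

Next, suppose two adjacent short runs have lengths $t<t'$, in that order. Let $f_i$ be the probability that instance $i$ is unsolved before them, and let $m_i(t)=\mathbb E[\min\{T_i,t\}]$. Exchanging the runs lowers the cost by
$$\sum_if_i\Big[(p_i(t')-p_i(t))\,m_i(t)-p_i(t)\,(m_i(t')-m_i(t))\Big].\tag{11}$$
Let $y$ be the number of earlier runs of length at least $t$.

- The $t'-t$ vertex instances with gates in $(t,t']$ have $f_i\ge q^y$, $m_i(t)=t\ge L$, and $p_i(t')-p_i(t)=1/v$.
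- At most $n'$ instances have $p_i(t)>0$. Each has $f_i\le q^y$, $p_i(t)\le2/v$, and $m_i(t')-m_i(t)\le t'-t$.

Therefore (11) is at least $q^y(t'-t)(L-2n')/v>0$, a contradiction. Thus $S^*$ is normal.

If $S^*$ has any short runs, consider deleting the last one. Let $t$ be its length, and let $f_i$ now refer to its start. The cost changes by
$$\sum_if_i\,\big(p_i(t)\mu_i-m_i(t)\big)\le\frac{2n'D}{v}\,q^{N_0-1}-WL .$$
This change is non-negative, and both $n'D/v$ and $WL$ are $\Theta(Kv^2)$. So $q^{N_0}=\Omega(1)$, and hence $N_0=O(v)$.

**Expanding the cost.** Consider any normal schedule with $N_0=O(v)$, and let
$$\chi(y)=\frac{e^{-\xi y}-1+\xi y}{\xi^2}.$$
This function is convex and non-negative, with $\chi(0)=0$. It satisfies $\chi(y)=y^2/2+O(1/v)$ for $|y|\le\frac32$, and $\chi(y)=\Omega(y^2)$ for $|y|=O(v)$.

Substitute (9) and (10) into (7). The terms linear in $d$ cancel by the choice of the $A_i$. The errors in (10) contribute
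$$\sum_iO(|d(i)|/v)=O(V(d)),$$
because $d_0$ is an integer and $|d_u|\ge\frac12$ for $u\ge1$. We obtain
$$F(N)=F(N^\circ)+v\kappa_0\chi(d_0)+\sum_{u\ge1}\kappa_u\chi(d_u)+\theta\kappa\sum_{\{u,w\}\in E}\chi(d_u+d_w)+O(V(d)).\tag{12}$$
Here $\kappa_0=\Theta(\kappa)$ and $\kappa_u\in[0.8\kappa,1.2\kappa]$ are the values of $\xi^2A_i$ for the base and vertex instances. Define
$$F_0=F(N^\circ)+\tfrac18\sum_{u\ge1}\kappa_u .$$

**Upper bound.** Take an optimal cut of $G$. Set $d_0=0$, and set $d_u=\pm\frac12$ according to the side of $u$. Then $N_u\in\{v-u,v-u+1\}$, so $N$ is non-increasing and describes a normal schedule. In (12), a cut edge contributes $0$, and an uncut edge contributes $\theta\kappa(\frac12+O(1/v))$. Since $\kappa\le2v$,
$$\mathrm{OPT}\le F_0+\tfrac12\theta\kappa\,\mathrm{uncut}(G)+O(v).$$

**Lower bound.** Let $N$ describe $S^*$, and partition the vertices by the sign of $d_u$. Call $u$ *good* if $|d_u|=\frac12$, and *bad* otherwise.

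For large $K$, the term $v\kappa_0\chi(d_0)$ absorbs the error $O(vd_0^2)$ in (12). A bad vertex has $|d_u|\ge\frac32$, so $\chi(d_u)\ge1$ for large $v$, and
$$\kappa_u\big(\chi(d_u)-\tfrac18\big)\ge\kappa_u\big(\tfrac38+\tfrac12\chi(d_u)\big)\ge0.3\kappa+\Omega(\kappa d_u^2).$$
For large $K$, the last term absorbs the error $O(d_u^2)$. The remaining $0.3\kappa$ is enough to pay $\theta\kappa/2$ for every edge at $u$, because $\Delta\theta/2=0.05$.

Good vertices, and edges with two good ends, contribute as in the upper bound, with total error $O(v)$. All other edge terms are non-negative. Hence
$$\mathrm{OPT}\ge F_0+\tfrac12\theta\kappa\,\mathrm{uncut}(G)-O(v).$$
Since $\theta/2=1/(20\Delta)$ and the hidden constants do not depend on $K$, the two bounds prove the lemma. □
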